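# A Distribution-Free Stability Criterion for Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Imanov, Turhan and Jafarli (2026) proved that a rank-$k$ update of the covariance moves the deterministic equivalent of the normalized variance of minimum-norm interpolation by $O(k/n)$. They also found real features on which the interpolator does not follow that prediction. We ask for which input distributions the interpolator itself is stable. The answer is given by the *leave-one-out precision*, the inverse squared distance from one input to the span of the others. Consider any i.i.d. design with invertible Gram matrices and variance bounded in probability. Its interpolator is unaffected by every addition of $o(n)$ features, possibly computed from the unlabelled inputs, **if and only if** the normalized precision is uniformly integrable and bounded away from zero in probability. This yields a complete characterization of the benign problems that remain benign. We also prove finite-sample bounds that assume nothing about the size or tails of the new features. If the precision has $q>1$ moments, then $k$ features move the normalized variance by $O((k/n)^{1-1/q})$ in probability, and this exponent is optimal. At $q=1$ stability fails: one near-duplicate training pair and one pure-noise feature can end benign overfitting. The main tool is a reverse Schur inequality, by which the diagonal of the inverse Gram matrix of $2n$ points controls the spectrum of the inverse Gram matrix of $n$ points.

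## 1 Introduction

For Gaussian-like designs, the covariance spectrum decides whether interpolating noise is harmless (Bartlett et al., 2020). Imanov et al. (2026) studied how the answer varies with the spectrum. They showed that the deterministic equivalent of the normalized variance is Lipschitz under transport of log-eigenvalues, and that a rank-$k$ update of any norm moves it by at most $3k/n$.

One of their experiments falls outside this theory. On random features of digit images, with $n=300$, amplifying twenty principal directions raised the simulated normalized variance from $0.56$ to $0.78$. The deterministic equivalent did not move. They attribute the jump to dependence between coordinates, which the spectrum does not record. This suggests a question:

> *For which data distributions does benign overfitting survive every low-rank enlargement of the representation?*

A basic example shows what can go wrong. If the inputs are orthogonal, new features are fitted by a weighted ridge regression with weights $1/\|x_i\|^2$ (Shamir, 2022). When a few points carry much of the weight, their label noise reaches every prediction. We show that this is the only obstruction for every distribution with variance bounded in probability, once $\|x_i\|$ is replaced by the distance from $x_i$ to the span of the other inputs.

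**Contributions.**

1. **A reverse Schur inequality (Theorem 1).** Two norms of the inverse Gram matrix are controlled by the precision at twice the sample size. Only exchangeability is needed.
2. **Finite-sample stability (Theorem 2).** We prove a transport bound and a rank-$k$ bound for the actual interpolator, under arbitrary dependence between coordinates.
3. **Characterization (Theorems 3 and 4).** We give a necessary and sufficient condition for stability, covering benign and tempered overfitting. Under this condition a vanishing bias is also preserved.
4. **Lower bounds (Theorem 5).** The exponent $1-1/q$ is attained by features fixed before the data are drawn.
5. **Examples (Section 7).** We locate the exact stability threshold for the Laplace kernel and for isotropic scale mixtures.

## 2 Setting and background

Let $x_1,x_2,\dots$ be i.i.d. inputs, and let $K=K_m$ be the Gram matrix of the first $m\ge2$ of them under a positive semi-definite kernel. Linear regression is the case $K_{ij}=\langle x_i,x_j\rangle$. Our standing assumption is that the Gram matrices that appear are almost surely invertible. Sections 3 and 4 use only exchangeability, so they also cover sampling without replacement from a data set.

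We train on $x_2,\dots,x_m$ and test on $x_1$. The minimum-norm interpolator predicts $\sum_{j\ge2}w_jy_j$, where the weight vector $w$ depends only on $K$. Put
$$V=\|w\|^2,\qquad v=\frac{V}{1+V}.$$
Independent centred label noise of variance $\sigma^2$ contributes $\sigma^2V$ to the squared error at $x_1$. Here $V$ and $v$ are random. Imanov et al. use the same letters for deterministic equivalents.

**Definition 1.** An *enlargement* is a random matrix $K'\succeq K$, independent of the label noise, such that the law of $((x_i)_{i\le m},K')$ is invariant under relabelling the points. Its *rank* is $\operatorname{rank}(K'-K)$ and its *cost* is $\operatorname{tr}(I-K'^{-1}K)$. Primed quantities are computed from $K'$.

The main example is the addition of $k$ *fixed features*:
$$K'_{ij}=K_{ij}+\langle\phi(x_i),\phi(x_j)\rangle,\qquad \phi(x)\in\mathbb R^k.$$
Here $\phi$ is arbitrary, and the inputs may carry extra independent random coordinates. Features learned on an independent batch also qualify. So do features computed symmetrically from the unlabelled training and test inputs, such as principal components.

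We measure errors in probability. This is necessary when $\phi$ is arbitrary: even for $K=I$, one feature with $\mathbb E\phi^2=\infty$ gives $\mathbb EV'=\infty$.

## 3 The leave-one-out picture

Write
$$A=A_m=K_m^{-1},\qquad W=W_m=A_{11},\qquad T=T_m=\operatorname{tr}A,\qquad R=R_m=\frac{mW}{T}.$$
We call $W$ the *precision*. Its reciprocal is the squared distance in feature space from $x_1$ to the span of the training inputs. The normalized precision $R$ has mean one. For Gaussian designs, $1/T$ estimates the threshold $\kappa$ of the deterministic equivalent (Jacot et al., 2020).

Let $N_K(t)$ count the eigenvalues of $K$ above $e^t$. The following facts are elementary. The first two are the classical leave-out formulas (Dubrule, 1983).

**Proposition 1 (Leave-one-out representation).**

1. The first column of $A$ is $a=W\,(1,-w)$.
2. If $S$ and $U$ partition $[m]$, then $(K_{SS})^{-1}=A_{SS}-A_{SU}A_{UU}^{-1}A_{US}$. In particular, $W_m$ is nondecreasing in $m$.
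3. For every enlargement, $\mathbb E[W-W']=\frac1m\,\mathbb E\int|N_K(t)-N_{K'}(t)|\,e^{-t}\,dt$.
4. The cost is at most the rank. If $x=\Sigma^{1/2}z$, for any law of $z$, then replacing $\Sigma\succ0$ by $\Sigma'\succeq\Sigma$ is an enlargement. Its cost is at most $\operatorname{rank}(\Sigma'-\Sigma)$, and at most the transport distance $\sum_j|\log\lambda_j(\Sigma')-\log\lambda_j(\Sigma)|$.

By Schur's theorem, the spectrum of $A$ majorizes its diagonal. There is no dimension-free converse for a single matrix, since a bounded diagonal permits an eigenvalue of order $m$. Doubling the sample supplies one. For $B\succeq0$ let
$$\Gamma(B)=\max_{\|s\|_\infty\le1}s^\top Bs.$$
Thus $\Gamma(A_m)$ is the squared norm needed to interpolate the worst bounded labelling of the sample.

**Theorem 1 (Reverse Schur inequality).** For all exchangeable inputs:

**(a)** $\mathbb E\,\Gamma(A_m)\le4m\,\mathbb EW_{2m}$ and $\mathbb E[\Gamma(A_m)/T_{2m}]\le2$.

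**(b)** For every $q>1$,
$$\mathbb EW_m^q\;\le\;\frac1m\,\mathbb E\operatorname{tr}A_m^q\;\le\;2^q(q-1)^{q-1}\,\mathbb EW_{2m}^q.$$

## 4 Transport stability without Gaussian equivalence

Let $\vartheta$ be the angle between $(1,-w)$ and $(1,-w')$. Define the scale-invariant quantity
$$\rho_q=(\mathbb EW_{2m}^q)^{1/q}\;\mathbb E[1/W_m].$$

**Theorem 2 (Finite-sample stability).** For all exchangeable inputs and every enlargement:

**(a)** We have $|\sqrt{v'}-\sqrt v|\le\sin\vartheta$. If $\mathbb EW_{2m}<\infty$, then
$$\big(\mathbb E[W\sin\vartheta]\big)^2\le\frac{2\pi\,\mathbb EW_{2m}}{m}\;\mathbb E\int|N_K(t)-N_{K'}(t)|\,e^{-t}\,dt.$$

**(b)** If the cost is at most $k$, then for every $q>1$ with $\rho_q<\infty$,
$$\big(\mathbb E|v'-v|^{1/4}\big)^4\le50\,\rho_q^2\Big(\frac{(q-1)k}{m}\Big)^{1-1/q}.$$

**Reading the theorem.** Part (a) is a distribution-free counterpart of the localized bound of Imanov et al. They weight a difference of population counting functions by a kernel that decays on both sides of the threshold. Here the counting functions are those of the Gram matrices, and the weight decays on one side only. Moving a very small Gram eigenvalue is therefore expensive.

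In part (b), $\rho_q$ refers only to the original representation. If $\rho_q$ is bounded at $q=2+\log(m/k)$, we recover the rate $k/m$ up to a logarithm. With fewer moments the rate is slower, and Theorem 5 shows that it must be.

## 5 Which problems are stable

Consider a sequence of i.i.d. problems indexed by $n$. The distribution and the kernel may change with $n$. **Each property below is required for every sequence of sizes $m\asymp n$.** Bounds of the form $o(n)$ on rank or cost are deterministic.

**Definition 2.** The sequence is

- *benign* if $V\to0$ in probability;
- *stable* if $\|w'-w\|\to0$ in probability for all enlargements of rank $o(n)$;
- *balanced* if $R$ is uniformly integrable in $n$ and $1/R=O_P(1)$;
- *flat* if $(T_m/m)\big/(T_{m'}/m')\to1$ in probability for all $m,m'\asymp n$.

Balance says that no vanishing fraction of the points carries a fixed share of the total precision, and no fixed fraction carries a vanishing share.

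**Theorem 3 (Characterization).** The following are equivalent.

1. $V=O_P(1)$ and the sequence is stable.
2. $V=O_P(1)$, and $\|w'-w\|\to0$ in probability for all enlargements of cost $o(n)$.
3. $V=O_P(1)$ and the sequence is balanced.
4. The sequence is balanced and $T_{2m}=O_P(T_m)$.

They hold whenever $\rho_q=O(1)$ for some $q>1$. When they hold, the sequence is benign if and only if it is flat.

Condition 4 involves only the distances from each input to the span of the others. The enlargements used to prove necessity satisfy $K\preceq K'\preceq2K$. Instability, when present, is therefore already triggered by a factor of two in $o(n)$ directions.

**Corollary 1 (Stable benign overfitting).** The following are equivalent: the sequence is benign after every enlargement of rank $o(n)$, including the trivial one; it is benign and balanced; it is flat and balanced.

**The bias.** Closeness of $w'$ to $w$ in Euclidean norm does not by itself control the signal, because a bounded target can have norm $\sqrt m$ on the sample. Balance is nevertheless enough. For a target $f$, let $r=f(x_1)-\sum_{j\ge2}w_jf(x_j)$ be the noiseless error.

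**Theorem 4 (Stability of the bias).** Assume the conditions of Theorem 3. Let $|f|\le1$, where $f$ may depend on $n$, and suppose that $r\to0$ in probability. Then $r'\to0$ in probability for all enlargements of cost $o(n)$.

If the sequence is also benign and the noise variance is bounded, the enlarged interpolator, clipped to $[-1,1]$, therefore has vanishing excess risk.

## 6 Lower bounds with fixed features

The necessity proof in Theorem 3 looks at the unlabelled sample to find the directions of high precision. This is unnecessary when the precision of a point can be read from the point itself. Call a sequence *predictable* if there are positive functions $h=h_n$ and a constant $C$ such that, with probability tending to one,
$$A_{ii}\ge h(x_i)\ \text{ for all }i\le m,\qquad A\preceq C\operatorname{diag}(h(x_i)).$$

**Theorem 5 (Lower bounds).**

**(a) Fixed features detect imbalance.** Suppose that the sequence is predictable, and that $\|w'-w\|\to0$ in probability whenever $o(n)$ fixed features are added. Then it is balanced.

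**(b) The exponent in Theorem 2(b) is optimal.** There is an absolute constant $c>0$ with the following property. For all $q\ge1$ and integers $1\le k\le m/4$, there are a problem with $v=0$ and $\rho_q\le2$, and $k$ fixed features, such that
$$\mathbb P\big(v'\ge c\,(k/m)^{1-1/q}\big)\ge\tfrac18.$$

**(c) One noise feature can end benign overfitting.** Let $x=(J,u)$ be uniform on $[n^2]\times[0,1]$. Take $m=n+1$ and the kernel
$$\big(1-\tfrac1n\big)\mathbf 1\{J=J'\}+\tfrac1n\mathbf 1\{x=x'\}.$$
Every input has unit norm, and $\mathbb EV\le1/n$. Add one independent standard Gaussian feature. Conditionally on an event of probability tending to $\frac12e^{-1/2}$, the variance $V'$ converges in law to $\gamma^2\zeta^2/(1+\zeta^2)^2$, where $\gamma,\zeta$ are independent standard Gaussians.

The event in (c) is that the training set contains exactly one near-duplicate pair. The kernel $\mathbf 1\{x=x'\}$ is a convenience: its Gram matrix is the limit of that of independent random unit vectors as their dimension grows.

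## 7 Examples

**Corollary 2.**

**(a) Laplace kernel.** Take the kernel $e^{-\|x-x'\|}$ and uniform inputs on $[0,1]^d$, with $d$ fixed. Interpolation is stable if and only if $d\ge2$. In that case, enlargements of cost at most $k$ satisfy $|v'-v|=O_P((k/n)^{1-1/q})$ for every $1<q<d$.

**(b) Scale mixtures.** Let $x=sz$, where $z\sim\mathcal N(0,I_p)$, $p/n\to\infty$, and $s>0$ is independent of $z$ with a fixed law. Linear interpolation is benign after every addition of $o(n)$ fixed features if and only if $\mathbb Es^{-2}<\infty$.

In (b), the original problem is benign for every law of $s$ once $p$ grows fast enough, since $V\to0$ as $p\to\infty$ at each fixed $m$. The choices $s=1$ and $s$ uniform on $[0,\sqrt3]$ both give covariance $I_p$. The first is stable and the second is not.

## 8 Related work

**Spectral stability.** The question, the normalized variance and the transport viewpoint come from Imanov et al. (2026). Their theorems reach the random risk through approximation results that assume concentration of the design (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Liu and Xia (2026) study when benign overfitting survives the concatenation of two Gaussian input blocks. The term *tempered* is from Mallinar et al. (2022).

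**General designs.** The closest predecessor is Shamir (2022). He joins a fixed number of coordinates, subject to moment conditions, to a nearly orthogonal block whose norms are bounded below. He identifies the limit as a weighted least-squares fit, and our precision extends his weights. Tsigler and Bartlett (2023) and McRae et al. (2022) bound the risk using a well-conditioned Gram matrix for the tail features and concentration of the leading ones. For other treatments of non-Gaussian designs, see Lecué and Shang (2022), Adamczak et al. (2026) and Barzilai and Shamir (2026). Theorem 3 assumes no splitting of the features, no condition number and no concentration of the design. To our knowledge it is the first necessary and sufficient condition for low-rank stability over general distributions.

**Tools.** Theorem 1(a) uses symmetrization and contraction, in the spirit of work on random subsets of orthogonal systems (Guédon et al., 2007). The one-step argument for Theorem 1(b) is modelled on the analysis of randomly pivoted Cholesky (Chen et al., 2025). Here it is applied to the inverse Gram matrix, with uniform pivots and Schatten norms. Lemma 1(ii) is the Gaussian averaging argument behind the little Grothendieck inequality. Bounding Laplace interpolants by bump functions follows Rakhlin and Zhai (2019).

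## 9 Discussion and limitations

For general data, low-rank stability is governed by how evenly the precision is spread over the sample. Short inputs and near-duplicates can be harmless to a representation and still make it fragile. Both show up in the diagonal of $K^{-1}$, which can be computed without labels.

**Limitations.**

1. Sufficiency in Theorem 3 covers all fixed features. Necessity for fixed features is proved only for predictable sequences. In particular, the instability at $d=1$ in Corollary 2(a) uses sample-dependent enlargements.
2. Features fitted to the training labels are not covered.
3. An indefinite update $\Sigma+E_+-E_-$ is covered when both endpoints satisfy our conditions, since both enlarge to $\Sigma+E_+$. We claim nothing when only one does.
4. We have run no experiments. Our constants are too large to account numerically for the digits experiment at $n=300$.

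## A Proofs

We write $\|\cdot\|_*$ for the nuclear norm and $\|A\|_{(k)}$ for the sum of the $k$ largest eigenvalues. For nonnegative random variables, $X=O_P(Y)$ means $\lim_{L\to\infty}\limsup_n\mathbb P(X>LY)=0$, and $X=o_P(Y)$ means $\mathbb P(X>\varepsilon Y)\to0$ for every $\varepsilon>0$. Limits of random variables are in probability.

Every enlargement can be written as
$$A'=A^{1/2}(I-\Pi)A^{1/2},\qquad0\preceq\Pi\prec I,$$
and its cost is $\operatorname{tr}\Pi$. We put $\Delta=A-A'$, so that $0\preceq\Delta\preceq A$.

### A.1 Elementary facts

**Lemma 1.** Let $B\succeq0$.

(i) We have $\|B^{1/2}z\|_1\le\Gamma(B)^{1/2}\|z\|$. The functional $\Gamma$ is monotone in the semi-definite order and does not increase on passing to a principal submatrix. For $H\subset[m]$,
$$\Gamma(A_{HH})^{1/2}=\max\Big\{\sum_{i\in H}|c_i|:\ c^\top Kc\le1\Big\}.$$

(ii) For symmetric $M$,
$$\sum_i\big|(B^{1/2}MB^{1/2})_{ii}\big|^{1/2}\le\Big(\frac\pi2\,\Gamma(B)\,\|M\|_*\Big)^{1/2}.$$

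(iii) If $\xi$ is a Gaussian vector with any mean and total variance $s^2>0$, then $\mathbb P(\|\xi\|^2\le\varepsilon s^2)\le2\sqrt\varepsilon$.

(iv) If $Y_1,\dots,Y_m\ge0$ are exchangeable, then $Y_1=O_P(m^{-1}\sum_iY_i)$.

*Proof.* Part (i) follows from the definition and the duality between $\ell_1$ and $\ell_\infty$.

For (ii), let $\xi\sim\mathcal N(0,|M|)$. Since $-|M|\preceq M\preceq|M|$, the left side is at most $\sqrt{\pi/2}\;\mathbb E\|B^{1/2}\xi\|_1$. Now use (i) and $\mathbb E\|\xi\|^2=\|M\|_*$.

For (iii), let $s_j^2$ be the eigenvalues of the covariance. Then
$$\mathbb Ee^{-t\|\xi\|^2}\le\prod_j(1+2ts_j^2)^{-1/2}\le(2ts^2)^{-1/2}.$$
Apply Markov's inequality with $t=1/(2\varepsilon s^2)$.

In (iv), the ratio has mean at most one, with $0/0=0$. ∎

### A.2 Proof of Proposition 1

Parts 1 and 2 are block inversion. For part 3, the ordered eigenvalues satisfy $\lambda_j(K')\ge\lambda_j(K)$. The integral therefore equals
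$$\sum_j\big(\lambda_j(K)^{-1}-\lambda_j(K')^{-1}\big)=\operatorname{tr}\Delta,$$
whose mean is $m\,\mathbb E[W-W']$.

For part 4, let $e^{s_j}\ge1$ be the eigenvalues of $K^{-1}K'$. The cost is $\sum_j(1-e^{-s_j})$, which is at most the rank and at most $\sum_js_j$. In the linear model, $K=Z\Sigma Z^\top$ and $K'=Z\Sigma'Z^\top$. By Courant–Fischer, the $e^{s_j}$ are bounded by the leading eigenvalues of $\Sigma^{-1}\Sigma'$. Hence $\sum_js_j\le\log\det\Sigma'-\log\det\Sigma$. This equals the stated distance because $\Sigma'\succeq\Sigma$. ∎

### A.3 Proof of Theorem 1

We use the contraction principle (Boucheron et al., 2013, Theorem 11.6). Let $\mathcal T\subset\mathbb R^m$ be bounded and contain $0$, let $\epsilon_i$ be independent signs, and let $\Psi$ be convex and nondecreasing. Then
$$\mathbb E\,\Psi\Big(\sup_{t\in\mathcal T}\sum_i\epsilon_i|t_i|\Big)\le\mathbb E\,\Psi\Big(\sup_{t\in\mathcal T}\sum_i\epsilon_it_i\Big).$$

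**Lemma 2.** Fix a positive definite matrix $\bar K$ of size $2m$, with inverse $\bar A$, and a set $H\subset[2m]$. Let $S$ contain one element of each pair $\{i,i+m\}$, chosen uniformly and independently. Put $A^S=(\bar K_{SS})^{-1}$. Then
$$\mathbb E\,\Gamma\big(A^S_{H\cap S,\,H\cap S}\big)\le2\sum_{i\in H}\bar A_{ii}.$$

*Proof.* Put $g_i=\mathbf 1\{i\in H\}\bar A^{1/2}e_i$. For $i\le m$, let $\epsilon_i=1$ if $i\in S$ and $\epsilon_i=-1$ otherwise. Let $c$ be supported on $S$ with $c^\top\bar Kc\le1$, and set $z=\bar K^{1/2}c$. Then $\|z\|\le1$, and $\langle g_i,z\rangle=c_i\mathbf 1\{i\in H\}$ vanishes outside $S$. Therefore
$$\sum_{i\in H\cap S}|c_i|=\sum_{i\le m}\epsilon_i|\langle g_i,z\rangle|+\sum_{i\le m}(-\epsilon_i)|\langle g_{i+m},z\rangle|.$$
Let $X_1,X_2$ be the suprema of the two sums over the whole unit ball. Contraction with $\Psi(t)=t_+^2$ gives
$$\mathbb EX_1^2\le\mathbb E\Big\|\sum_{i\le m}\epsilon_ig_i\Big\|^2=\sum_{i\le m}\|g_i\|^2,$$
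and likewise for $X_2$. Conclude with Lemma 1(i) and $(X_1+X_2)^2\le2X_1^2+2X_2^2$. ∎

*(a).* Apply Lemma 2 to $\bar K=K_{2m}$ and $H=[2m]$, conditionally on the inputs. By exchangeability, $(\Gamma(A^S),T_{2m})$ has the law of $(\Gamma(A_m),T_{2m})$. Finally, $\mathbb ET_{2m}=2m\,\mathbb EW_{2m}$.

*(b).* The lower bound is Jensen's inequality $A_{11}^q\le(A^q)_{11}$. For the upper bound we may assume that $b=2m(\mathbb EW_{2m}^q)^{1/q}$ is finite. Then $y_j=\mathbb E\operatorname{tr}A_j^q\le\mathbb ET_j^q$ is finite for $j\le2m$.

Fix $m<j\le2m$. Let $g=A_j^{1/2}e_1/\sqrt{W_j}$, a unit vector, and let $P=I-gg^\top$. After the first point is deleted, the inverse Gram matrix padded with zeros is $A_j^{1/2}PA_j^{1/2}$. It has the same spectrum as $PA_jP$. Jensen's inequality, applied in an eigenbasis of $PA_jP$ on $g^\perp$, gives
$$\operatorname{tr}(PA_jP)^q\le\operatorname{tr}A_j^q-g^\top A_j^qg.$$
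Thus $y_j-y_{j-1}\ge\mathbb E\,g^\top A_j^qg$. Exchangeability, followed by the inequalities of Jensen and Hölder, gives
$$y_j=j\,\mathbb E\big[W_j\,g^\top A_j^{q-1}g\big]\le j\,\mathbb E\big[W_j(g^\top A_j^qg)^{1-1/q}\big]\le b\,(y_j-y_{j-1})^{1-1/q}.$$
With $\alpha=1/(q-1)$, this reads $y_j-y_{j-1}\ge(y_j/b)^{1+\alpha}$. By convexity,
$$y_{j-1}^{-\alpha}-y_j^{-\alpha}\ge\alpha\,y_j^{-1-\alpha}(y_j-y_{j-1})\ge\alpha\,b^{-1-\alpha}.$$
Summing over $j$ yields $y_m^{-\alpha}\ge m\alpha b^{-1-\alpha}$. Equivalently, $y_m\le((q-1)/m)^{q-1}b^q$, which is the claim. ∎

### A.4 Proof of Theorem 2

Write $\omega=\mathbb EW_{2m}$.

*(a).* The number $\sqrt v$ is the distance from $e_1$ to the line $\mathbb Ra$. The projections onto $\mathbb Ra$ and $\mathbb Ra'$ differ by $\sin\vartheta$ in operator norm. This proves the first claim. We also have $W\sin\vartheta\le\|a\|\sin\vartheta\le\|a-a'\|$.

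Lemma 1(ii) with $B=M=\Delta$ gives
$$\sum_i\|\Delta e_i\|\le\Big(\frac\pi2\,\Gamma(A)\operatorname{tr}\Delta\Big)^{1/2}.\tag{1}$$
Take expectations, and use Cauchy–Schwarz and Theorem 1(a). The result is $(\mathbb E\|a-a'\|)^2\le2\pi\omega\,\mathbb E[W-W']$. Proposition 1(3) finishes the proof.

*(b).* Since $1-v=W^2/\|a\|^2$,
$$v'-v=\frac{W^2-W'^2}{\|a\|^2}+\frac{W'^2}{\|a'\|^2}\cdot\frac{\|a'\|^2-\|a\|^2}{\|a\|^2}.$$
Hence
$$W^2|v'-v|\le2W\Delta_{11}+\big|(A^2-A'^2)_{11}\big|.$$
We have $A^2-A'^2=A^{1/2}MA^{1/2}$, where $M=\Pi A+(I-\Pi)A\Pi$ is symmetric and $\|M\|_*\le2\|\Pi A\|_*$. Also $\operatorname{tr}\Delta\le\|\Pi A\|_*$.

Put $L=\mathbb E\|\Pi A\|_*/m$. Take square roots in the last display and then expectations. Use Cauchy–Schwarz on the first term, and Lemma 1(ii) with Theorem 1(a) on the second. This gives
$$\mathbb E\big[W|v'-v|^{1/2}\big]\le(\sqrt2+2\sqrt\pi)\sqrt{\omega L}\le5\sqrt{\omega L}.$$
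Another application of Cauchy–Schwarz gives
$$\big(\mathbb E|v'-v|^{1/4}\big)^4\le25\,(\mathbb E[1/W])^2\,\omega L.$$
Finally, $\operatorname{tr}\Pi^{q/(q-1)}\le\operatorname{tr}\Pi\le k$. Hölder's inequality for Schatten norms and Theorem 1(b) yield
$$L\le\frac{k^{1-1/q}}m(\mathbb E\operatorname{tr}A^q)^{1/q}\le2\Big(\frac{(q-1)k}m\Big)^{1-1/q}(\mathbb EW_{2m}^q)^{1/q}.$$
Since $\omega\le(\mathbb EW_{2m}^q)^{1/q}$, the claim follows. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Let $\Theta_k$ be the sum of the $k$ largest diagonal entries of $A$. By Schur's theorem, $\Theta_k\le\|A\|_{(k)}$.

**Lemma 3.**

(a) If $\Theta_k=o_P(mW)$ for every $k=o(n)$, then the sequence is balanced.

(b) If $R$ is uniformly integrable and $V=O_P(1)$, then $\|A\|_{(k)}=o_P(T)$ for every $k=o(n)$.

*Proof.* (a) Since $\mathbb ER=1$, the hypothesis gives $\Theta_k/T\to0$. This ratio is at most one, so its mean also tends to zero. Let $L_n\to\infty$. At most $k=\lceil m/L_n\rceil$ indices have $mA_{ii}/T>L_n$, so
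$$\mathbb E[R\,\mathbf 1\{R>L_n\}]\le\mathbb E[\Theta_k/T]\to0.$$
As $L_n$ is arbitrary and $R\le m$, the variables $R$ are uniformly integrable. Next, $\Theta_k\ge kT/m$ shows that $k/(mR)\to0$ for every $k=o(n)$. Hence $1/R=O_P(1)$.

(b) Let $P$ project onto $k$ leading eigenvectors. Then $(PA)_{ii}\le\min\{A_{ii},\|Pe_i\|\|Ae_i\|\}$ and $\sum_i\|Pe_i\|\le\sqrt{km}$. Use the first bound when $\|Ae_i\|>LT/m$, and the second otherwise. This gives
$$\mathbb E\big[\|A\|_{(k)}/T\big]\le\mathbb E\big[R\,\mathbf 1\{R\sqrt{1+V}>L\}\big]+L\sqrt{k/m}.$$
Let $n\to\infty$ and then $L\to\infty$. ∎

**4 ⇒ 2.** Theorem 1(a) and $T_{2m}=O_P(T)$ give
$$\Gamma(A)=O_P(T).\tag{2}$$
Lemma 1(ii) with $B=M=A$ then gives $\sum_i\|Ae_i\|=O_P(T)$. By Lemma 1(iv) and balance, $\|a\|=O_P(T/m)=O_P(W)$. Thus $V=O_P(1)$.

If the cost is at most an integer $k=o(n)$, Ky Fan's principle and Lemma 3(b) give
$$\operatorname{tr}\Delta=\operatorname{tr}\Pi A\le\|A\|_{(k)}=o_P(T).$$
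By (1), (2) and Lemma 1(iv), $\|a-a'\|=o_P(W)$. Consequently
$$W'/W\to1\qquad\text{and}\qquad\|w'-w\|=\|a'/W'-a/W\|\to0.\tag{3}$$

**2 ⇒ 1.** The cost is at most the rank.

**1 ⇒ 3.** Fix $1\le k=o(n)$. Let the columns of $Z\in\mathbb R^{m\times k}$ be orthonormal leading eigenvectors of $A$, so that $AZ=Z\Lambda$ with $\Lambda$ diagonal. To make this choice symmetric, relabel the points at random, choose $Z$, and undo the relabelling. Let $Y$ be independent and uniform among $m\times k$ matrices with orthonormal columns. Define
$$\Pi_\pm=\tfrac18(Z\pm Y)(Z\pm Y)^\top,\qquad K_\pm=K^{1/2}(I-\Pi_\pm)^{-1}K^{1/2}.$$
Since $\Pi_\pm\preceq I/2$, these are enlargements of rank at most $k$, and $K_\pm\preceq2K$.

Put $g=A^{1/2}e_1$ and $b=Z^\top g$, so that $\|g\|^2=W$. We have $\mathbb E\|Z^\top e_1\|^2=k/m$ and $\|a\|=O_P(W)$. Therefore
$$\|b\|^2=e_1^\top ZZ^\top Ae_1\le\|Z^\top e_1\|\,\|a\|=o_P(W).$$
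Given $(A,Z)$, the mean of $\|Y^\top g\|^2$ is $Wk/m$. Hence
$$W-W_\pm=\tfrac18\|b\pm Y^\top g\|^2=o_P(W).$$
Together with stability and $V=O_P(1)$, this gives $\|a_--a_+\|=o_P(W)$.

We now bound the same difference from below. Since $\Pi_+-\Pi_-=\frac14(ZY^\top+YZ^\top)$,
$$4Z^\top(a_--a_+)=\Lambda^{1/2}Y^\top g+\Lambda^{1/2}Z^\top Yb.$$
Write $\beta=\|A\|_{(k)}/m$ and condition on $(A,Z)$. The vector $Yb$ is uniform on the sphere of radius $\|b\|$. The second term therefore has mean square $\|b\|^2\beta=o_P(W\beta)$. The squared norm of the first term has the law of
$$W\sum_{j\le k}\Lambda_{jj}\gamma_j^2\big/\|\gamma\|^2,\qquad\gamma\sim\mathcal N(0,I_m).$$
By Lemma 1(iii), its ratio to $W\beta$ is bounded away from zero in probability. Thus
$$W\beta=O_P(\|a_--a_+\|^2)=o_P(W^2).$$
It follows that $\Theta_k\le m\beta=o_P(mW)$, and Lemma 3(a) applies.

**3 ⇒ 4.** This step uses independence of the inputs. For $\theta>0$ let
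$$\nu_m(\theta)=\min\{k\ge0:\ T_m-\|A_m\|_{(k)}\le\theta\}.$$
By eigenvalue interlacing, deleting a point lowers $\nu_m(\theta)$ by $0$ or $1$. The Efron–Stein inequality gives $\operatorname{Var}\nu_m(\theta)\le m$.

Suppose that $\mathbb P(T_m\le\theta_n)\ge\delta$ for a fixed $\delta>0$. Then $\nu_m(\theta_n)=0$ with probability at least $\delta$, so $\mathbb E\nu_m(\theta_n)\le\sqrt{m/\delta}$. If $0\le m'-m=o(n)$, it follows that $\nu_{m'}(\theta_n)\le m'-m+n^{3/4}$ with probability tending to one. Lemma 3(b) at size $m'$ now gives
$$\mathbb P(T_{m'}\le2\theta_n)\to1.\tag{4}$$
The same argument works along subsequences.

Let $\tau_m$ be a median of $T_m$. Taking $\theta_n=\tau_m$ in (4) shows that $\mathbb P(T_m\le2\tau_m)\to1$, and that $\tau_{m'}\le2\tau_m$ for large $n$. Moreover $\mathbb P(T_m\le\tau_m/3)\to0$. Otherwise (4), with $m'=m$, would contradict the definition of the median.

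Now fix the sequence $m$. There is an $\varepsilon>0$ such that, for large $n$,
$$\tau_{j'}\le2\tau_j\qquad\text{whenever }m\le j\le j'\le2m\text{ and }j'-j\le\varepsilon n.$$
If there were none, we could extract sequences with $j'-j=o(n)$ that contradict the previous paragraph. Chaining a bounded number of these inequalities gives $\tau_{2m}=O(\tau_m)$. Hence $T_{2m}=O_P(T_m)$.

**The moment condition.** Rescale the kernel so that $\mathbb E[1/W_m]=1$. Then $1/W=O_P(1)$ and $T_{2m}/m=O_P(1)$. Also $m/T\le m^{-1}\sum_iA_{ii}^{-1}=O_P(1)$, so $T_{2m}=O_P(T)$. For $k=o(n)$, Hölder's inequality gives
$$\Theta_k/m\le(k/m)^{1-1/q}\Big(m^{-1}\sum_iA_{ii}^q\Big)^{1/q}=o_P(1).$$
Lemma 3(a) gives balance, so condition 4 holds.

In the next two steps we assume conditions 1–4.

**Benign implies flat.** We may assume $m\le m'$. Let $D$ be the diagonal part of $A_{m'}$, and put $C=D^{-1/2}A_{m'}D^{-1/2}$. Let $V_i$ be the variance when point $i$ is predicted from the other $m'-1$ points. Put $G=\{i:V_i\le1\}$. The arithmetic–geometric mean inequality gives
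$$\|C_{GG}-I\|_F^2\le\sum_{i\in G}V_i.$$
Since the sequence is benign, both this sum and $|G^c|$ are $o_P(n)$.

Fix $\eta\in(0,1)$. By interlacing, $C$ has $o_P(n)$ eigenvalues below $1-\eta$. Let $D_0$ be the leading $m\times m$ block of $D$. The matrix $D_0^{-1/2}A_mD_0^{-1/2}$ is the inverse of a principal block of $C^{-1}$, so it too has $o_P(n)$ eigenvalues below $1-\eta$. Let $P$ be its spectral projection for these eigenvalues. Then $\mathbb EP_{11}\to0$ by exchangeability, and
$$1\ge W_m/W_{m'}\ge(1-\eta)(1-P_{11}).$$
Hence $W_m/W_{m'}\to1$.

Put $R_{m',i}=m'(A_{m'})_{ii}/T_{m'}$, and compare
$$X=\frac{T_m/m}{T_{m'}/m'}\;\le\;X^+=\frac1m\sum_{i\le m}R_{m',i}.$$
By uniform integrability, $\mathbb E[X^+-X]=\mathbb E[R_{m'}(1-W_m/W_{m'})]\to0$. The variable $X^+$ is the mean of a sample drawn without replacement from $m'$ numbers with average one. Truncation at level $L$ gives
$$\mathbb E|X^+-1|\le L/\sqrt m+2\,\mathbb E[R_{m'}\mathbf 1\{R_{m'}>L\}].$$
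Therefore $X\to1$.

**Flat implies benign.** Let $S\subset\{2,\dots,m\}$ have size $\ell=\lfloor m/2\rfloor$, and put $U=[m]\setminus S$. The ratio $\operatorname{tr}A_{SS}/(\ell T/m)$ has mean one. It dominates $\operatorname{tr}(K_{SS})^{-1}/(\ell T/m)$, which tends to one by flatness. By Fatou's lemma, their difference tends to zero in mean. Proposition 1(2) then gives
$$\operatorname{tr}(A_{SU}A_{UU}^{-1}A_{US})=o_P(T).$$
Apply Lemma 1(ii) with $B=A_{UU}$ and $M=B^{-1/2}A_{US}A_{SU}B^{-1/2}$. With (2), this yields $\sum_{i\in U}\|A_{SU}e_i\|=o_P(T)$. Exchangeability within $U$ and balance give $\sum_{j\in S}A_{1j}^2=o_P(W^2)$. Two such sets $S$ cover $\{2,\dots,m\}$, so $V\to0$. This completes the proof of Theorem 3. ∎

For Corollary 1, note that being benign after every enlargement of rank $o(n)$ is the same as being benign and stable. Note also that flatness implies $T_{2m}=O_P(T_m)$. The equivalences now follow from Theorem 3. ∎

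### A.6 Proof of Theorem 4

*Small sets are cheap to interpolate.* We first show that, for every $j=o(n)$,
$$\max_{|J|\le j}\Gamma(A_{JJ})=o_P(T).\tag{5}$$
Nesterov's (1998) theorem states that, for $B\succeq0$,
$$\max\{\operatorname{tr}BX:\ X\succeq0,\ X_{ii}=1\text{ for all }i\}\le\tfrac\pi2\Gamma(B).$$
By semi-definite duality, there is a diagonal $D\succeq A_{2m}$ with $\operatorname{tr}D\le\frac\pi2\Gamma(A_{2m})$. By (2) at size $2m$, this trace is $O_P(T_{2m})$.

Choose $k=o(n)$ with $j/k\to0$, and let $H=\{i:D_{ii}>\operatorname{tr}D/k\}$. Then $|H|\le k$. Draw $S$ as in Lemma 2, independently of the inputs. We have $A^S\preceq(A_{2m})_{SS}\preceq D_{SS}$. Splitting a set $J\subset S$ with $|J|\le j$ along $H$ gives
$$\Gamma(A^S_{JJ})\le\frac{2j}{k}\operatorname{tr}D+2\,\Gamma\big(A^S_{H\cap S,\,H\cap S}\big).$$
The first term is $o_P(T_{2m})$. By Lemma 2, the second has conditional mean at most $4\|A_{2m}\|_{(k)}$, which is $o_P(T_{2m})$ by Lemma 3(b). Exchangeability and $T_{2m}=O_P(T_m)$ give (5).

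*The target is cheap to interpolate.* Identify $f$ with its vector of values, and set $c=Af$. Then $c_i=A_{ii}r_i$, where $r_i$ is the noiseless error at point $i$. Choose $\varepsilon_n\to0$ with $\mathbb P(|r|>\varepsilon_n)\to0$. The set $J=\{i:|r_i|>\varepsilon_n\}$ has expected size $o(n)$, so (5) gives $\Gamma(A_{JJ})=o_P(T)$.

Put $\mathcal E=f^\top Af=c^\top Kc$. By (2), $\mathcal E\le\Gamma(A)=O_P(T)$. Lemma 1(i) improves this to
$$\mathcal E\le\|c\|_1\le\varepsilon_nT+\sqrt{\Gamma(A_{JJ})\,\mathcal E}=o_P(T).$$

*Conclusion.* Since $A'\preceq A$,
$$\|A'f\|_1\le\sqrt{\Gamma(A')\,f^\top A'f}\le\sqrt{\Gamma(A)\,\mathcal E}=o_P(T).$$
By Lemma 1(iv) and balance, $W'|r'|=o_P(W)$. Now use $W'/W\to1$ from (3). ∎

### A.7 Proof of Theorem 5

Let $t=m-1$. Let $B$ be the inverse Gram matrix of the $t$ training points, and let $F$ be their matrix of new features. Subtracting the normal equations gives
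$$w'-w=BFQ^{-1}\big(\phi(x_1)-F^\top w\big),\qquad Q=I+F^\top BF.\tag{6}$$

*(a).* Breaking ties at random, write $h(x)=\eta(U)$, where $U$ is uniform on $(0,1)$ and $\eta$ is nonincreasing. Fix $\delta\in(0,\frac12]$ and an integer $1\le k<t/2$. Give each input an independent $\gamma\sim\mathcal N(0,I_k)$, and set $\phi=s(U)\gamma$, where
$$s(U)^2=\begin{cases}1/(k\,\eta(U)),&U\le k/t,\\ 1/(t\,\eta(1-\delta)),&U>1-\delta,\\ 0,&\text{otherwise.}\end{cases}$$
Let $I_k=\{2\le i\le m:U_i\le k/t\}$, which has mean size $k$. Let $\Xi_k=\sum_{i\in I_k}h(x_i)$. On the predictability event for $B$,
$$Q\preceq I+\frac Ct\sum_{i=2}^m\gamma_i\gamma_i^\top+\frac Ck\sum_{i\in I_k}\gamma_i\gamma_i^\top.$$
An $n_1\times n_2$ standard Gaussian matrix has mean squared operator norm $O(n_1+n_2)$ (Vershynin, 2018). Hence $\|Q\|=O_P(1)$.

Given the original inputs and the $U_i$, the matrix $BF$ is Gaussian. Its total variance is $k\sum_is(U_i)^2\|Be_i\|^2$, which is at least $\Xi_k$ on the predictability event. Given everything except $\gamma_1$, the vector (6) is Gaussian with total variance at least $s(U_1)^2\|BF\|_F^2/\|Q\|^2$. Two applications of Lemma 1(iii) give
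$$\mathbf 1\{U_1>1-\delta\}\,\frac{\Xi_k}{t\,\eta(1-\delta)}=O_P\big(\|w'-w\|^2\big).\tag{7}$$
The variable $U_1$ is independent of $\Xi_k$. The hypothesis therefore forces $\Xi_k=o_P(t\,\eta(1-\delta))$ for every $k=o(n)$ and every $\delta$.

Given $1\le j=o(n)$, choose $k=o(n)$ with $k/j\to\infty$. With probability tending to one, $|I_k|\ge j$ and $U_1>k/t$, and predictability at size $m$ then gives $\Theta_j\le C\,\Xi_k$. Also $W\ge\eta(1-\delta)$ with probability at least $1-\delta-o(1)$. Since $\delta$ is arbitrary, $\Theta_j=o_P(mW)$. Lemma 3(a) gives balance.

*(b).* Take $x=U$ and the kernel $\mathbf 1\{U=U'\}/\eta(U)$. Let $\eta=(t/k)^{1/q}$ on $(0,k/t]$ and $\eta=1$ elsewhere. Then $w=0$ and $W=\eta(U_1)$ at every sample size. Thus $\mathbb EW^q\le2$ and $\mathbb E[1/W]\le1$, so $\rho_q\le2$.

Use the features of (a) with $\delta=\frac12$. Predictability holds almost surely with $C=1$, so the tail bounds behind (7) are absolute and valid for every $m$. Outside an event of probability $\frac18$, we therefore have
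$$V'\ge c_0\,\mathbf 1\{U_1>\tfrac12\}\,\Xi_k/t,$$
with an absolute constant $c_0\in(0,1]$.

The binomial variable $|I_k|$ has median $k$. With probability at least $\frac14$, both $U_1>\frac12$ and $\Xi_k/t\ge(k/t)^{1-1/q}$ hold. The claim follows from $v'\ge\frac12\min\{V',1\}$.

*(c).* We have $w=0$ unless the test point shares its value of $J$ with a training point. That event has probability at most $1/n$. If there are $j\ge1$ such training points, each receives weight at most $1/j$, and all other weights vanish. Hence $\mathbb EV\le1/n$.

The probability of exactly one coinciding training pair is
$$\binom n2n^{-2}\prod_{i=0}^{n-2}\Big(1-\frac i{n^2}\Big)\to\tfrac12e^{-1/2}.$$
On this event, $B$ has one eigenvalue $n$, one eigenvalue $(2-1/n)^{-1}$, and all others equal to $1$. Let $\zeta$ be the component of the Gaussian vector $F$ along the top eigenvector. Then
$$\|BF\|^2=n^2\zeta^2+O_P(n),\qquad Q=n\big(1+\zeta^2+o_P(1)\big).$$
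Substitute these in (6), with $\phi(x_1)=\gamma$ and with $w=0$ outside an event of vanishing probability. ∎

### A.8 Proof of Corollary 2

*(a).* Let $g$ be the distance from $x_1$ to its nearest neighbour. Their feature vectors are at squared distance $2(1-e^{-g})\le2g$, so $W\ge1/(2g)$.

Conversely, $W$ is the least squared norm of a function that equals $1$ at $x_1$ and $0$ at the other points. The native space of the kernel is $H^{(d+1)/2}(\mathbb R^d)$, with equivalent norm (Wendland, 2005). A smooth bump of radius $g\le\sqrt d$ has squared norm at most $C_d/g$. Hence $W\asymp1/g$.

Volume estimates give
$$\mathbb P(g\le u)\le C_d\,mu^d,\qquad\mathbb P(g>u)\le e^{-c_dmu^d}.$$
Thus $\mathbb E[1/W_m]=O(m^{-1/d})$, and $(\mathbb EW_{2m}^q)^{1/q}=O(m^{1/d})$ for $q<d$. When $d\ge2$, we get $\rho_q=O(1)$ for $1<q<d$, and Theorems 2 and 3 apply.

For $d=1$, write the spacings as $E_j/\sum_lE_l$, with $E_j$ i.i.d. exponential. Then $T$ is at least half the sum of the reciprocal interior spacings. Since $\mathbb E[1/E_1]=\infty$, the law of large numbers gives $T/m^2\to\infty$. As $W=O_P(m)$, we get $R\to0$, so balance fails. By the Markov property of the Ornstein–Uhlenbeck process, only the two neighbours of $x_1$ receive weight, and these weights lie in $[0,1]$. Hence $V\le2$, and Theorem 3 shows that stability fails.

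*(b).* Let $Z$ have rows $z_i$. Since $p/m\to\infty$, we have $ZZ^\top/p\to I$ in operator norm (Vershynin, 2018). Hence $A$ lies between $(1\pm o_P(1))\operatorname{diag}(1/(ps_i^2))$ in the semi-definite order. Regarding $(s,z)$ as the input, the sequence is predictable with $h=1/(2ps^2)$.

If $\mathbb Es^{-2}<\infty$, the law of large numbers gives flatness. For every $L$, the $k$ largest values of $s_i^{-2}$ have expected sum at most
$$kL+m\,\mathbb E[s^{-2}\mathbf 1\{s^{-2}>L\}].$$
So $\Theta_k=o_P(mW)$ for $k=o(n)$, and Lemma 3(a) gives balance. Corollary 1 applies.

If $\mathbb Es^{-2}=\infty$, then $pT/m\to\infty$ while $pW=O_P(1)$, so balance fails. By Theorem 5(a), some addition of $o(n)$ fixed features has $\|w'-w\|\not\to0$. The original and the enlarged problem cannot then both be benign. ∎
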